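# Sound LPADs: Events Without a Causal Order and Their Relation to Conditioning in CP-logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Every valid theory of CP-logic is a sound logic program with annotated disjunctions (LPAD), but the converse fails. This paper asks what the remaining sound programs describe, and how far they are from causal processes. We consider finite ground programs and compare them by their *histories*, which record the probabilistic events that happen and their outcomes. For heads with distinct atoms, and disjunctive heads whose probabilities sum to one, we characterize the sets of histories that sound LPADs can have. These sets need not come from any probability tree: there may be no event that can happen first.

We then show that conditioning closes this gap, and determine its cost. Suppose that each history has at most $k$ events, of which at most $d$ come from disjunctive rules, with $1\le d\le k$. Then some negation-free CP-theory reproduces the histories and their probabilities exactly, given evidence of probability at least $(d/(ck\log^3 2k))^d$, where $c$ is an absolute constant. This theory may use auxiliary laws, and we do not bound its size. The probability bound depends neither on the number of rules nor on the size of their heads. Conversely, some programs force the probability of the evidence to be at most $(49d\log(2k/d)/k)^d$. The worst case is therefore $(d/k)^d$, up to a factor polylogarithmic in $k$ for each disjunctive event.

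## 1 Introduction

A probabilistic logic program can be given a meaning in two ways. One can choose a head for every rule in advance and compute the well-founded model of the result. This is the semantics of LPADs. It is defined for *sound* programs, for which that model is always two-valued. Alternatively, one can let the rules fire one after another and choose a head only when a rule fires. This is the semantics of CP-logic, and it is defined for *valid* theories.

Vennekens, Denecker and Bruynooghe (2009) proved that valid theories are sound and that the two semantics agree on them. A valid program can therefore be explained as a description of a causal process. They also exhibited a sound program that is not valid, and left such programs without a causal reading.

Work on inference commonly assumes only soundness (Riguzzi and Swift 2011), so it is natural to ask what lies in this gap. Distributions over interpretations cannot reveal it, since each of them is defined by some valid theory. However, a CP-theory also says *which events happen*, and its account of actual causation rests on this information (Vennekens 2011). In the example of Vennekens et al., the only probabilistic rule always fires, and deleting its body repairs the program. The following variant of their story about a window cannot be repaired so easily.

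**Example 1.** Mary and John each hit a window with probability $0.5$ if they throw a rock. Whoever goes second does not throw if the other has hit. Who went first is decided by a coin, which is tossed only if the window is hit.

$$
\begin{aligned}
(Hits(Mary):0.5)&\leftarrow \neg(First(John)\wedge Hits(John)).\\
(Hits(John):0.5)&\leftarrow \neg(First(Mary)\wedge Hits(Mary)).\\
(First(Mary):0.5)\vee(First(John):0.5)&\leftarrow Hits(Mary)\vee Hits(John).
\end{aligned}
$$

This program is sound. It has five histories, where a dash marks an event that does not happen.

| Mary's throw | John's throw | Coin | Probability |
|---|---|---|---|
| hit | – | Mary | 1/4 |
| – | hit | John | 1/4 |
| miss | miss | – | 1/4 |
| miss | hit | Mary | 1/8 |
| hit | miss | John | 1/8 |

Each of the three events is absent from some history, so none can be the root of a probability tree for this table. Yet the story has no paradox: for any outcomes of the three events, exactly one row applies.

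A causal process can still imitate the story. It can guess which event to perform first and reject the run if the guess turns out to be wrong. In other words, the table is a valid CP-theory *conditioned on evidence*. The largest possible probability of that evidence measures how close the program is to being causal. For Example 1, it is $2/3$.

We determine the worst case of this probability. If at most $k$ events happen, and at most $d$ of them are disjunctive, its logarithm is

$$-\,d\log(k/d)\pm O(d\log\log 4k).$$

In particular, with one disjunctive event per history the cost is about a factor $k$. This holds however many disjunctive rules compete to supply that event, and however many outcomes they have.

Section 2 recalls the notions that we need. Section 3 characterizes the histories of sound LPADs, and Section 4 states the bounds on conditioning. Section 5 discusses these results, Section 6 treats related work, and Section 7 concludes. All proofs are collected in Appendix A.

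## 2 Preliminaries

Throughout, programs are finite and ground, and any exogenous predicates have been given a fixed interpretation. We write $\log$ for the logarithm to base 2.

### 2.1 Some concepts from CP-logic and logic programming

A *law* has the form $(A_1:\alpha_1)\vee\dots\vee(A_n:\alpha_n)\leftarrow\varphi$, with $\alpha_i>0$ and $\sum_i\alpha_i\le 1$. Its *outcomes* are its $n$ disjuncts and, if $\sum_i\alpha_i<1$, the outcome "no effect". A law with at least two outcomes is *probabilistic*. A probabilistic law is *simple* if $n=1$ and *disjunctive* if $n\ge2$.

A *partial selection* $\rho$ assigns outcomes to some probabilistic laws, which we say it *contains*. A *selection* assigns outcomes to all of them. We write $P(\rho)$ for the product of the probabilities of the outcomes in $\rho$. Two partial selections are *compatible* if they have a common extension.

A selection $\sigma$ turns a program $C$ into a logic program $C^\sigma$. Deterministic laws are kept, and each probabilistic law keeps its selected atom or is deleted if it has no effect.

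Formulas are evaluated in Kleene's three-valued logic. We write $\nu\le_p\nu'$ if $\nu'$ agrees with $\nu$ on all atoms that $\nu$ decides. In that case, $\nu'$ also agrees with $\nu$ on all formulas that $\nu$ decides. A *well-founded induction* starts with all atoms unknown and performs steps of two kinds:

- **(a)** make an unknown atom true, if one of its rules has a true body;
- **(b)** make a set $U$ of unknown atoms false, if all their rules have a false body in the resulting interpretation $\nu[U:\mathbf f]$.

All maximal well-founded inductions end in the well-founded model (Denecker and Vennekens 2007). The program $C$ is *sound* if this model is two-valued for every $C^\sigma$. We then denote it by $M_\sigma$.

An *execution model* of $C$ is a probability tree that starts from the empty interpretation. In each inner node, a law that has not yet fired does so, and the node has one child for each outcome. The body of this law must be true in the *potential* of the node. The potential is obtained from the current interpretation by repeatedly changing to unknown the false head atoms of unfired laws whose body is not false. In a leaf, no unfired law has a true body. A theory is *valid* if it has an execution model.

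**Fact 1** (Vennekens et al. 2009, Corollary 1 and Propositions 2 and 3). *Negation-free theories are valid. If a selection $\sigma$ agrees with a branch of an execution model of $C$, then the potentials along this branch are stages of a well-founded induction of $C^\sigma$ that ends in the interpretation at the leaf.*

### 2.2 Some concepts from probabilistic combinatorics

For a finite set $Y$, let $Y_p$ be the random subset that contains each element independently with probability $p$. We use the theorem of Park and Pham (2024) in the following form.

**Fact 2.** *There is an absolute constant $K\ge1$ with the following property. Let $\mathcal D$ be a family of subsets of $Y$, each of size at most $d$, where $d\ge1$. Suppose that $Y_p$ contains a member of $\mathcal D$ with probability at most $1/2$. Then there is a family $\mathcal F$ of non-empty subsets of $Y$ such that every member of $\mathcal D$ contains a member of $\mathcal F$, and*

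$$\sum_{F\in\mathcal F}\Big(\frac{p}{K\log 2d}\Big)^{|F|}\le \frac12 .$$

For non-empty $\mathcal D$, this is their Theorem 1.1 applied to the upward closure of $\mathcal D$, whose threshold is at least $p$. We call $\mathcal F$ a *cover* of $\mathcal D$.

## 3 The histories of a sound LPAD

**Definition 1 (history).** Let $C$ be sound. A probabilistic law *happens* under $\sigma$ if its body is true in $M_\sigma$. The *history* $h(\sigma)$ is the restriction of $\sigma$ to the laws that happen. The set of all histories is denoted by $\mathcal H$.

**Definition 2 (decision tree).** A *decision tree* is a tree in which each inner node *tosses* a probabilistic law that was not tossed above it, and has one child for each outcome. We identify a node with the partial selection on the path to it. The leaves are called *branches*.

The following two conditions on a set $\mathcal H$ of partial selections turn out to capture soundness.

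- **(H1)** Every selection extends exactly one member of $\mathcal H$.
- **(H2)** If a partial selection $\rho$ contains all disjunctive laws, then either $\rho$ extends a member of $\mathcal H$, or some simple law outside $\rho$ is contained in every member of $\mathcal H$ that is compatible with $\rho$.

Condition (H1) says that the outcomes of events that do not happen are irrelevant. It implies that a history $h$ occurs with probability $P(h)$. Condition (H2) says that the simple events could be performed in a causal order, if the outcomes of all disjunctive laws were known beforehand.

**Theorem 1 (Characterization).**

1. *The histories of a sound LPAD satisfy (H1) and (H2). Those of a valid CP-theory are the branches of a decision tree.*
2. *Conversely, fix a finite list of probabilistic heads in which all atoms are distinct and every disjunctive head has total probability 1. Every set that satisfies (H1) and (H2) is the set of histories of a sound LPAD with precisely these heads. The branches of every decision tree are the histories of a valid CP-theory with precisely these heads.*

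*Proof.* See Appendix A.1. ∎

If all laws are disjunctive, (H2) follows from (H1). Every partition of the space of selections into subcubes is then described by a sound LPAD. At the other extreme, suppose that no disjunctive law ever happens. We may then fix the outcomes of these laws arbitrarily, and repeated use of (H2) arranges all histories in a tree. Example 1 shows that one disjunctive law is enough to destroy this property.

## 4 Simulating a sound LPAD in CP-logic

### 4.1 Simulations

We give the simulating theory as much freedom as possible, and require only that it performs the right events.

**Definition 3 (simulation).** A *simulation* of a sound LPAD $C$ is a valid CP-theory $C'$ with a designated atom $Ok$ and a separate *copy* of each probabilistic law of $C$. A copy has the same outcome probabilities as its original, and we identify their outcomes. The body and head atoms of a copy are arbitrary, and $C'$ may have any further laws.

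The *trace* of a run of $C'$ is its history restricted to the copies. The simulation is *exact* if $\Pr(Ok)>0$ and

$$\Pr(\text{trace}=h\mid Ok)=P(h)\qquad\text{for all }h\in\mathcal H .$$

By $\varepsilon(C)$ we denote the supremum of $\Pr(Ok)$ over all exact simulations.

**Proposition 1.** *The number $\varepsilon(C)$ is the largest $\varepsilon$ for which some random decision tree has each history as a branch with probability at least $\varepsilon$. It is attained by a negation-free simulation in which, given $Ok$, the atoms of $C$ also have the distribution that the LPAD semantics assigns to them.*

*Proof.* See Appendix A.2. ∎

In Example 1, every tree misses one of the three short histories, namely the one that lacks the law at its root. For each of these three histories, there is a tree that has the other four histories as branches. Choosing uniformly among these trees shows that $\varepsilon(C)=2/3$.

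### 4.2 A bound that ignores the size of the program

Two bounds are immediate from Proposition 1. With $n$ probabilistic laws, we can guess which of them happen, which gives $2^{-n}$. If histories contain at most $k$ laws, each with at most $q$ outcomes, we can compute the history of a uniformly random selection and toss its laws. This gives $q^{-k}$. Our main result removes both $n$ and $q$, and moves $k$ out of the exponent.

**Definition 4.** A sound LPAD is *$(k,d)$-bounded* if each of its histories contains at most $k$ laws, of which at most $d$ are disjunctive.

**Theorem 2 (Simulation).** *There is an absolute constant $c$ such that, for all $1\le d\le k$, every $(k,d)$-bounded sound LPAD $C$ satisfies*

$$\varepsilon(C)\ \ge\ \Big(\frac{d}{c\,k\log^3 2k}\Big)^{d}.$$

*Proof.* See Appendix A.3. ∎

The idea of the proof is as follows. By (H2), histories that share no disjunctive law must share a simple one. From this we derive a random choice of a simple law that is safe to toss for most purposes. The histories for which it is risky have a small cover, so some of their disjunctive laws can be guessed instead. The simulation mixes these two moves, and uses the second with probability about $d/k$.

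### 4.3 Programs that are hard to simulate

**Theorem 3 (Optimality).** *Let $1\le d\le k$ and*

$$\delta=\Big(\frac{49\,d\log(2k/d)}{k}\Big)^{d}.$$

*There is a $(k,d)$-bounded sound LPAD $C$ such that, in every simulation of $C$, the trace is a history of $C$ with probability at most $\delta$. In particular, $\varepsilon(C)\le\delta$. If $k\ge 3d$, the statement also holds with $\delta=(3/4)^d$.*

*Proof.* See Appendix A.4. ∎

This obstacle is not caused by improbable histories. Suppose we only ask that the trace, given $Ok$, be within total variation distance $1/2$ of the right distribution. Theorem 3 then still forces $\Pr(Ok)\le2\delta$.

**Corollary 1.** *For $1\le d\le k$, let $\varepsilon(k,d)$ be the infimum of $\varepsilon(C)$ over all $(k,d)$-bounded sound LPADs. Then*

$$\log\frac1{\varepsilon(k,d)}=d\log\frac kd\ \pm\ O(d\log\log 4k).$$

## 5 Discussion

**What a sound program describes.** Theorem 1 gives an informal reading to every sound LPAD. Its events are independent experiments, and experiments that are not performed have no influence. However, whether an experiment is performed may depend on outcomes that it helps to bring about, provided that there is always exactly one consistent story. The source of such loops is visible in Example 1. Once $First(Mary)$ is selected, the well-founded semantics concludes that $First(John)$ is false, before it has established that the coin is tossed.

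**How much must be guessed.** The quantity $d\log(k/d)$ is, up to $O(d)$, the number of bits needed to mark $d$ positions among $k$. In the worst case, a causal process therefore needs about as much foresight as it takes to know *when* to perform its disjunctive events. Knowing which laws these are, or what their outcomes will be, could take arbitrarily more.

**Where the bounds meet.** Corollary 1 determines $\log(1/\varepsilon(k,d))$ up to a factor $1+o(1)$ whenever $\log(k/d)$ grows faster than $\log\log k$. This includes the whole range $d\le k^{1-\gamma}$, for any fixed $\gamma>0$. For $d=k$, our results only place it between $\Omega(k)$ and $O(k\log\log k)$.

## 6 Related work

### 6.1 Logic programs and causality

The closest result is the theorem of Vennekens et al. (2009) that validity implies soundness, together with their counterexample to its converse. Kiesel, Rückschloß and Weitkämper (2023) relate counterfactuals in CP-logic to those in ProbLog, using translations that introduce independent probabilistic facts. Such a translation performs all random choices unconditionally, so it does not preserve histories. We know of no earlier characterization of the histories of sound LPADs, or of bounds on their causal simulation.

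### 6.2 Subcube partitions

Sets that satisfy (H1) are known as subcube partitions, and it is classical that they need not come from decision trees. The table of Example 1 is, up to renaming, the smallest such partition (see Filmus et al. 2023). The same pattern separates stable from sequential functions in the work of Berry (1978). Köhler-Schindler and Steif (2024) interpret subcube partitions as stopping sets.

This literature mainly asks how many *additional* queries a tree needs (Kothari et al. 2015; Ambainis and Kokainis 2015). Our trees may not make any additional query, but they may fail. Lemma 2 below extends the familiar observation that incompatible certificates share a variable (see Blum and Impagliazzo 1987).

### 6.3 Indefinite causal order

Consistent classical processes without a causal order were studied by Baumeler and Wolf (2016), and Example 1 is a relative of their three-party process. Abbott, Mhalla and Pocreau (2025) use such processes to save queries. The idea of simulating them by conditioning also comes from this field (see Araújo, Guérin and Baumeler 2017). The success probability in that simulation decreases with the dimension of the exchanged systems, which corresponds to our head size $q$. Theorem 2 has no such dependence.

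### 6.4 Combinatorial tools

Finding disjoint members of a set family by colouring the ground set at random is an idea that we take from Alweiss, Lovett, Wu and Zhang (2021). Lemma 3 is a variant of the Brascamp–Lieb inequality for permutations of Carlen, Lieb and Loss (2006), and we include a direct proof. The reweighting in Lemma 4 is the standard multiplicative weights technique.

## 7 Conclusions and future work

Sound LPADs can describe consistent causal loops that no probability tree reproduces. Each of them is nevertheless a causal process conditioned on evidence. In the worst case, the probability of this evidence is $(d/k)^d$, up to a factor polylogarithmic in $k$ for each disjunctive event. Two questions remain.

**Removing the logarithms.** We do not know whether $\varepsilon(k,k)\ge 2^{-O(k)}$. For $d=1$, our bounds also leave a polylogarithmic gap.

**Efficient simulation.** Theorem 2 is an existence result. It would be useful to know how much of it survives if the simulation must be computed from the program in polynomial time.

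## Appendix A Proofs of the theorems

### A.1 The histories of sound and valid programs

**Lemma 1.** *If $C$ is sound and $\sigma'$ extends $h(\sigma)$, then $M_{\sigma'}=M_\sigma$, and hence $h(\sigma')=h(\sigma)$.*

*Proof.* Let $M=M_\sigma$. The programs $C^\sigma$ and $C^{\sigma'}$ have the same rules with a body that is true in $M$. We show by induction that every stage $\mu$ of a well-founded induction of $C^{\sigma'}$ satisfies $\mu\le_p M$. Since the last stage is two-valued, this suffices.

A step (a) uses a rule whose body is true in $\mu$, hence in $M$. This rule also belongs to $C^\sigma$, so its head is in $M$.

Now consider a step (b) with set $U$, and suppose that $U\cap M\neq\emptyset$. In a maximal well-founded induction of $C^\sigma$, take the first step that makes an atom of $U$ true. Let it start from stage $\nu$ and use a rule with body $\varphi$. Then $\varphi$ is true in $\nu$, hence in $M$. The rule therefore belongs to $C^{\sigma'}$, so $\varphi$ is false in $\mu[U:\mathbf f]$. But both $\nu$ and $\mu[U:\mathbf f]$ are $\le_p$ the two-valued interpretation $M\setminus U$. This is a contradiction. ∎

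**Proof of Theorem 1, part 1.** Condition (H1) follows from Lemma 1.

For (H2), call the laws outside $\rho$ *remaining*. They are all simple. Let $\sigma^+$ extend $\rho$ by selecting the atom of each remaining law. Take a maximal well-founded induction of $C^{\sigma^+}$. Cut it at the first stage in which the body of a remaining law is true, if there is one.

Up to the cut, no step (a) uses a remaining law, and deleting rules cannot invalidate a step (b). This initial segment is therefore a well-founded induction of $C^\sigma$ for every $\sigma\supseteq\rho$. If there is a cut, the law in question happens under all these $\sigma$. By (H1), it is then contained in every history compatible with $\rho$. If there is no cut, no remaining law happens under $\sigma^+$, so $\rho$ extends $h(\sigma^+)$.

Finally, let $C$ be valid, and let $\sigma$ agree with a branch of an execution model. The laws that fire on this branch have a true body in a potential, and hence, by Fact 1, in $M_\sigma$. All other laws have a false body at the leaf, which carries $M_\sigma$. Contracting the deterministic steps thus gives a decision tree whose branches are the histories. ∎

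**Proof of Theorem 1, part 2.** Let $\tau$ assign outcomes to exactly the disjunctive laws. We build a decision tree $T_\tau$ on the simple laws. A node $s$ is a leaf if $\tau\cup s$ extends a member of $\mathcal H$. Otherwise it tosses a law supplied by (H2). If a leaf $s$ has $\tau\cup s\supseteq h\in\mathcal H$, then every law tossed on the way is contained in $h$. So $s$ is precisely the simple part of $h$.

We associate a formula with each outcome. For a simple law with atom $A$, the two outcomes get $A$ and $\neg A$. An outcome of a disjunctive law gets the conjunction of the negations of the *other* atoms of its head. Let $\varphi_{\tau,s}$ be the conjunction of the formulas of all outcomes in $\tau\cup s$. The bodies are now defined as follows, with $\tau$ ranging over all its possible values.

- The body of a simple law is the disjunction of the $\varphi_{\tau,s}$ for which $s$ tosses this law.
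- The body of a disjunctive law is the disjunction of the $\varphi_{\tau,s}$ for which $s$ is a leaf whose member of $\mathcal H$ contains this law.

Let $\sigma$ extend $h\in\mathcal H$, and let $M$ be the set of atoms selected by $h$. The conjuncts for $\tau$ are true in $M$ exactly if $\tau$ is compatible with $h$. In that case, by (H1), the simple part of $h$ is a leaf of $T_\tau$. The nodes on the path to it have a true formula. Every other node deviates from $h$ on a simple law of $h$, and so has a false formula. Hence the laws with a true body in $M$ are exactly those of $h$.

It remains to derive $M$ by a well-founded induction of $C^\sigma$. First make false all atoms that $\sigma$ does not select, since these have no rules. Let $\tau$ be the disjunctive part of $\sigma$. Its conjuncts are now true.

Next, follow $\sigma$ down $T_\tau$. At each inner node, the formula of the node is true, so the tossed law has a true body. Its atom can be made true if it is selected, and is already false otherwise. Either way, the formula of the next node is true. At the leaf, we make true the atoms that $h$ selects for its disjunctive laws.

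All atoms of $M$ are now true. The unknown atoms belong to laws outside $h$, whose bodies are false in $M$, so one step (b) makes them false. Thus the program is sound and $h(\sigma)=h$.

For the last claim, take a decision tree. Describe each node by the conjunction of the atoms selected on its path, together with $\neg A$ for each simple law on the path that had no effect, where $A$ is its atom. Give each law the disjunction of the descriptions of the nodes that toss it. The description of a node is true in its potential, because each atom occurs in only one head. At a leaf, the descriptions of all nodes off its path are false. So the tree is an execution model, and its branches are the histories. ∎

### A.2 Simulations are random decision trees

**Proof of Proposition 1.** Fix an execution model of a simulation. Draw in advance the outcomes of all laws that are not copies, and contract their nodes. This gives a random decision tree $T$, independent of the outcomes of the copies. For every partial selection $\rho$,

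$$\Pr(\text{trace}=\rho)=P(\rho)\cdot\Pr(\rho\text{ is a branch of }T).\tag{1}$$

If the simulation is exact, the left side is at least $\Pr(Ok)P(h)$ for $\rho=h\in\mathcal H$. So each history is a branch of $T$ with probability at least $\Pr(Ok)$.

Conversely, suppose that a random tree has each history $h$ as a branch with probability $q_h\ge\varepsilon>0$. We build a theory with fresh atoms $Pick_T$ and $Out_{r,o}$. For a node $s$ of a tree $T$, let

$$\psi_{T,s}=Pick_T\wedge\bigwedge_{(r,o)\in s}Out_{r,o}.$$

The theory has the following laws.

- One unconditional law causes one of the atoms $Pick_T$, according to the distribution of the random tree.
- The copy of $r$ has one disjunct $Out_{r,o}$ for each outcome $o$. Its body is the disjunction of the $\psi_{T,s}$ for which $s$ tosses $r$.
- For each history $h=h(\sigma)$ that is a branch of $T$, there is a law $(Ok:\varepsilon/q_h)\leftarrow\psi_{T,h}$, and a law $A\leftarrow\psi_{T,h}$ for each $A\in M_\sigma$.

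By Lemma 1, $M_\sigma$ depends only on $h$. The theory is negation-free, hence valid, and a run follows one branch of the chosen tree. The probability of trace $h$ together with $Ok$ is $q_h\cdot P(h)\cdot\varepsilon/q_h=\varepsilon P(h)$. Other traces never cause $Ok$. So the simulation is exact, $\Pr(Ok)=\varepsilon$, and the atoms of $C$ have the required conditional distribution. As there are finitely many trees, the best $\varepsilon$ is attained. ∎

### A.3 The simulation bound

Fix a $(k,d)$-bounded sound LPAD. For a partial selection $\rho$, let $\mathcal H_\rho$ be the set of histories that extend $\rho$. Call $\rho$ *open* if $\mathcal H_\rho\ne\emptyset$ and $\rho$ is not itself a history.

Relative to $\rho$, let $Y$ be the set of disjunctive laws outside $\rho$. For $h\in\mathcal H_\rho$, let $D(h)$ and $S(h)$ be the sets of disjunctive and of simple laws that $h$ contains but $\rho$ does not.

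**Lemma 2.** *Let $\rho$ be open, and let $h_1,\dots,h_n\in\mathcal H_\rho$ with $n\ge2$. If $D(h_i)\cap D(h_j)=\emptyset$ for all $i\neq j$, then $\bigcap_i S(h_i)\neq\emptyset$.*

*Proof.* Extend $\rho$ to $\rho'$ by assigning outcomes to all laws of $Y$, following $h_i$ on $D(h_i)$. Every $h_i$ is compatible with $\rho'$.

Suppose that $\rho'$ extends a history $h$. By (H1), all $h_i$ equal $h$. Disjointness then gives $D(h)=\emptyset$, and $h\subseteq\rho'$ gives $S(h)=\emptyset$. So $h=\rho$, which is impossible since $\rho$ is open. Therefore (H2) supplies a common simple law. ∎

We will apply Lemma 2 to histories found inside disjoint random subsets of $Y$. Such subsets are not independent, and the next lemma controls their dependence.

**Lemma 3.** *Let $p_1,\dots,p_n>0$ have sum at most 1. Put each element of a finite set $Y$, independently, into at most one of $W_1,\dots,W_n$, choosing $W_i$ with probability $p_i$. Then, for all non-negative functions $f_i$,*

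$$\mathbb E\prod_i f_i(W_i)\le\prod_i\big(\mathbb E f_i(W_i)^2\big)^{1/2}.$$

*Proof.* By adding a set with function $1$, we may assume that $\sum_i p_i=1$. By continuity, we may assume that the $f_i$ are positive. The case $Y=\emptyset$ is trivial.

Let $|Y|=1$. Normalize so that $f_i(\emptyset)=1$, and write $t_i=f_i(Y)$. The claim is then

$$\Big(\sum_i p_it_i\Big)^2\le\prod_i\big(1+p_i(t_i^2-1)\big).$$

For $n=1$ this is an equality. Otherwise, merge the first two indices into one, with $p=p_1+p_2$ and $t=(p_1t_1+p_2t_2)/p$. The left side is unchanged. The product of the two old factors exceeds the new factor by

$$p_1p_2\Big[\frac{(t_1-t_2)^2}{p}+(t_1^2-1)(t_2^2-1)\Big]\ \ge\ p_1p_2\,(t_1t_2-1)^2\ \ge\ 0 .$$

So the claim follows by induction on $n$.

For larger $Y$, choose $y\in Y$ and condition on the placement of all other elements. By the one-element case, the conditional expectation is at most $\prod_i f'_i(W_i\setminus\{y\})$, where

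$$f'_i(V)^2=p_if_i(V\cup\{y\})^2+(1-p_i)f_i(V)^2.$$

Now apply induction on $|Y|$ to the functions $f'_i$. ∎

Call $\mathcal G\subseteq\mathcal H_\rho$ *$p$-rare* if, with probability at least $1/2$, the set $Y_p$ contains no $D(h)$ with $h\in\mathcal G$. Let $L=8\ln(2k)+2$.

**Lemma 4.** *Let $\rho$ be open and $0<\eta\le1$. At least one of the following holds.*

- **(i)** *$\mathcal H_\rho$ is $\frac18$-rare.*
- **(ii)** *There is a probability distribution $w$ on the simple laws outside $\rho$ such that, for every $\alpha\in[\eta,1]$, the family*
$$\mathcal G_\alpha=\{h\in\mathcal H_\rho: w(S(h))\le1-\alpha\}$$
*is $(\alpha/L)$-rare.*

*Proof.* Suppose that both fail. Below, $e$ ranges over the simple laws outside $\rho$.

*Initial weights.* For $W\subseteq Y$, let $g_0(W)$ be some $h\in\mathcal H_\rho$ with $D(h)\subseteq W$, if there is one. The set $Y_{1/4}$ can be coupled to contain two independent copies of $Y_{1/8}$. Since (i) fails, $g_0(Y_{1/4})$ is defined with probability greater than $3/4$. Put

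$$u_0(e)=\Pr\big(g_0(Y_{1/4})\text{ is defined and contains }e\big),\qquad \Phi_0=\sum_e u_0(e)\le k .$$

*Reweighting.* Suppose that $u_{i-1}$ has total weight $\Phi_{i-1}\ge1/2$, and let $w=u_{i-1}/\Phi_{i-1}$. Since (ii) fails, there is an $\alpha_i\in[\eta,1]$ for which $\mathcal G_{\alpha_i}$ is not $p_i$-rare, where $p_i=\alpha_i/L$. Let $g_i(W)$ be some $h\in\mathcal G_{\alpha_i}$ with $D(h)\subseteq W$, if there is one. Put

$$a_i(e)=\Pr\big(g_i(Y_{p_i})\text{ is undefined or contains }e\big),\qquad u_i(e)=u_{i-1}(e)\sqrt{a_i(e)} .$$

The history $g_i(Y_{p_i})$ is defined with probability greater than $1/2$, and it then omits simple laws of $w$-weight at least $\alpha_i$. Hence $\sum_e w(e)(1-a_i(e))\ge\alpha_i/2$. Since $\sqrt a\le1-(1-a)/2$, the total weight of $u_i$ satisfies

$$\Phi_i\le(1-\alpha_i/4)\,\Phi_{i-1}.$$

Because $\alpha_i\ge\eta$, we reach a first $n\ge0$ with $\Phi_n<1/2$. If $n\ge1$, then $1/2\le\Phi_{n-1}\le k\exp(-\sum_{i<n}\alpha_i/4)$. In all cases, therefore,

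$$\sum_{i=1}^n p_i\le\frac{4\ln(2k)+1}{L}=\frac12 .$$

*The contradiction.* We can now draw disjoint sets $W_0,W_0',W_1,\dots,W_n$ as in Lemma 3, with probabilities $\frac14,\frac14,p_1,\dots,p_n$. Let $E_e$ be the event that both of the following hold:

- $g_0(W_0)$ and $g_0(W_0')$ are defined and contain $e$;
- each $g_i(W_i)$, for $1\le i\le n$, is undefined or contains $e$.

With probability greater than $1/2$, both $g_0(W_0)$ and $g_0(W_0')$ are defined. Lemma 2, applied to all the histories that are defined, then shows that some $E_e$ occurs. On the other hand, Lemma 3 applied to indicator functions gives

$$\Pr(E_e)\le u_0(e)^{1/2}\,u_0(e)^{1/2}\prod_{i=1}^n a_i(e)^{1/2}=u_n(e).$$

Hence $1/2<\sum_e\Pr(E_e)\le\Phi_n<1/2$, a contradiction. ∎

**Proof of Theorem 2.** Choose the integer $J$ for which $\eta=2^{-J}$ satisfies $d/(8k)<\eta\le d/(4k)$. Call $1,\frac12,\dots,2^{-J}$ the *levels*, and put

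$$B=K\log 2d,\qquad \theta=1-2\eta,\qquad \lambda=\frac{2(J+1)LB}{\eta}.$$

By Fact 2, if $\mathcal G$ is $p$-rare, the sets $D(h)$ with $h\in\mathcal G$ have a cover $\mathcal F$ with $\sum_F(p/B)^{|F|}\le1/2$. To *try* this cover means to choose each $F\in\mathcal F$ with probability $(p/B)^{|F|}$ and toss its laws in a fixed order. With the remaining probability, we stop and create a leaf.

We grow a random tree from the empty partial selection. A node $\rho$ that is not open becomes a leaf. At an open node, we apply Lemma 4 and proceed with fresh randomness.

- If (i) holds, we try the cover of $\mathcal H_\rho$, with $p=1/8$.
- Otherwise, with probability $1-\eta$, we toss a simple law drawn from $w$. With probability $\eta$, we choose a level $\alpha$ uniformly and try the cover of $\mathcal G_\alpha$, with $p=\alpha/L$.

Unless we have stopped, the construction continues at all nodes reached when this move is complete.

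We claim that, when started at $\rho$, the construction has $h\in\mathcal H_\rho$ as a branch with probability at least

$$\Pi=\theta^{|S(h)|}\lambda^{-|D(h)|}.$$

The proof is by induction on $|S(h)|+|D(h)|$. If this is zero, then $\rho=h$ is a leaf. Otherwise $\rho$ is open, by (H1). By the induction hypothesis, tossing a law of $S(h)$ leaves a probability of at least $\Pi/\theta$. Tossing a non-empty set $F\subseteq D(h)$ leaves at least $\lambda^{|F|}\Pi$.

If (i) holds, some member $F$ of the cover lies in $D(h)$. It contributes $(\lambda/(8B))^{|F|}\Pi\ge\Pi$.

Otherwise, let $\beta=1-w(S(h))$. The tosses of simple laws contribute at least

$$(1-\eta)(1-\beta)\,\Pi/\theta .$$

If $\beta<\eta$, this is at least $\Pi$, because $(1-\eta)^2\ge\theta$.

If $\beta\ge\eta$, it is at least $(1-\beta)\Pi$. Let $\alpha$ be the largest level that does not exceed $\beta$. Then $2\alpha>\beta$ and $h\in\mathcal G_\alpha$, so some $F\subseteq D(h)$ belongs to the cover of $\mathcal G_\alpha$. This set contributes a further

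$$\frac{\eta}{J+1}\Big(\frac{\alpha\lambda}{LB}\Big)^{|F|}\Pi=\frac{\eta}{J+1}\Big(\frac{2(J+1)\alpha}{\eta}\Big)^{|F|}\Pi\ \ge\ 2\alpha\Pi\ \ge\ \beta\Pi .$$

Here we used that $|F|\ge1$ and that the base is at least 1. The two contributions add up to at least $\Pi$, which proves the claim.

Since $1-x\ge4^{-x}$ for $0\le x\le1/2$, we have $\theta^k\ge4^{-2\eta k}\ge2^{-d}$. Every history is therefore a branch with probability at least $(2\lambda)^{-d}$. Finally,

$$2\lambda<32\,\frac kd\cdot\log\frac{16k}{d}\cdot(8\ln 2k+2)\cdot K\log 2d\ \le\ c\,\frac kd\log^3 2k$$

for an absolute constant $c$. Proposition 1 completes the proof. ∎

### A.4 The hard programs

For a sound LPAD $C$, let $\mathrm{val}(C)$ be the largest probability, over all decision trees, that a random selection follows a branch that is a history. By (1), this bounds the probability that the trace of any simulation is a history.

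**Lemma 5.** *If $C$ consists of sound LPADs $C_1,\dots,C_d$ with disjoint vocabularies, then $C$ is sound and $\mathrm{val}(C)\le\prod_i\mathrm{val}(C_i)$.*

*Proof.* Well-founded models are computed separately in each component. So $C$ is sound, and its histories are the unions of histories of the $C_i$.

For a partial selection $\rho_i$ of $C_i$, let $V_i(\rho_i)$ be the largest probability of ending in a history with a tree that starts at $\rho_i$. This value is 1 at histories. Tossing one more law cannot increase it in expectation, since that toss is one of the options in the maximum. Along any decision tree for $C$, the product $\prod_iV_i(\rho_i)$ is therefore a non-negative supermartingale. It starts at $\prod_i\mathrm{val}(C_i)$ and equals 1 at every history of $C$. ∎

We now define a program $C_m$, for each $m\ge1$. It has one *block* for each $j\in\{0,1\}^m$. A block consists of $m$ *groups* of four *triples*, and triple $t$ of block $j$ has atoms $X_{j,t,1},X_{j,t,2},X_{j,t,3}$. Let $Maj_{j,t}$ be the disjunction of the three pairwise conjunctions of these atoms.

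Each group determines a bit, namely the parity of its four majorities. Each block thus determines a vector in $\{0,1\}^m$. The *winner* is the sum of these vectors modulo 2. Let $Win_j$ be a propositional combination of the $Maj$ formulas which says that the winner is $j$.

Each block has one disjunctive law, which names the *last* position in each of its triples:

$$\bigvee_{v\in\{1,2,3\}^{4m}}(Order_{j,v}:3^{-4m})\leftarrow Win_j .$$

Let $Last_{j,t,a}$ be the disjunction of the atoms $Order_{j,v}$ with $v_t=a$. For each position $a$, with $b$ and $b'$ the other two positions, there is a simple law

$$(X_{j,t,a}:0.5)\leftarrow\neg\big(Last_{j,t,a}\wedge(X_{j,t,b}\leftrightarrow X_{j,t,b'})\big).$$

We regard the outcomes of the simple laws as bits.

**Lemma 6.** *The program $C_m$ is sound and $(12m2^m+1,\,1)$-bounded, and $\mathrm{val}(C_m)\le2^{-m}$.*

*Proof.* *Soundness.* Fix a selection, and make false all atoms that it does not select. In each triple, the two laws that the selection does not name as last now have a true body. Their atoms are thus decided, and equal the selected bits. If these bits differ, the third law also has a true body, and its atom is decided too.

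In both cases, $Maj_{j,t}$ is decided and equals the majority of the three selected bits. Hence all formulas $Win_j$ are decided, and then so are all atoms $Order_{j,v}$. At this point every body is decided, so the remaining atoms can be decided as well.

This also identifies the history. It contains the disjunctive law of the winner, and no other disjunctive law. It contains all $12m2^m$ simple laws, except those in the winning block that are last in their triple and whose two companions have equal bits.

*The value.* Consider a decision tree. By (H1), a selection follows a branch that is a history only if this branch is its own history. Such a branch tosses a disjunctive law. Condition on reaching a node $\rho$ at which a disjunctive law is tossed for the first time, say that of block $j$. Also condition on all bits outside block $j$. The untossed bits of block $j$ and the coordinates of its outcome $v$ are still independent and uniform.

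Call a triple of block $j$ *spoiled* if $\rho$ contains the law that $v$ names as last, and the other two bits are equal. For the branch to be a history, $j$ must win and no triple may be spoiled. Under our conditioning, the first requirement prescribes the bit of each group. The groups are independent, so it suffices to show that each group meets both requirements with probability at most $1/2$.

Suppose that $\rho$ contains no law from some triple of the group. The majority of that triple is then a fair bit, independent of the other three majorities. So the bit of the group is correct with probability $1/2$.

Otherwise, each of the four triples is spoiled, independently, with probability at least $1/6$. There are two cases.

- If $\rho$ contains one or two laws of the triple, fix one of them. It is last with probability $1/3$. At least one companion is untossed, so the companions agree with probability $1/2$.
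- If $\rho$ contains all three laws, then two of the bits agree, and the remaining position is last with probability $1/3$.

The group therefore has no spoiled triple with probability at most $(5/6)^4<1/2$. ∎

**Proof of Theorem 3.** Let $x=k/d$. If $x<25$, then $\delta>1$ and the first claim is trivial. Otherwise, let $m\ge1$ be largest with $12m2^m+1\le x$. Then $m\le\log x$ and

$$x<12(m+1)2^{m+1}+1\le49\,m\,2^m ,$$

so $2^{-m}\le49\log(x)/x$. Let $C$ consist of $d$ copies of $C_m$ with disjoint vocabularies. By Lemmas 5 and 6, $C$ is sound and $(k,d)$-bounded, and $\mathrm{val}(C)\le2^{-md}\le\delta$.

For the last claim, take $d$ copies of Example 1 instead. That program is $(3,1)$-bounded. Its value is at most $3/4$, because the law at the root of any tree fails to happen with probability $1/4$. Lemma 5 then gives the bound $(3/4)^d$. ∎
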